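# Every Convergent Stationary Frugal Splitting Algorithm Tolerates Summable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three-operator splitting algorithm remains convergent under summable errors, and the known proof relies on the averagedness of its iteration operator. We show that no such structure is needed. Consider any algorithm for finding a zero of a sum of maximally monotone and cocoercive operators that has constant coefficients and finite memory, evaluates each operator once per iteration, and has fixed points in one-to-one correspondence with the primal-dual solutions. If its exact iterates converge weakly for every solvable problem in $\ell^2$, then its inexact iterates and all evaluation points converge weakly under summable errors. Moreover, the algorithm has a rational exponent $\kappa\ge2$ such that its worst-case fixed point residual is of order $k^{-1/\kappa}$ exactly, plus a term for the recent errors. For convex minimization, the ergodic rate is always $O(1/k)$.

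**Keywords:** inexact splitting algorithm; frugal splitting; summable errors; convergence rate

**AMS Subject Classification:** 47H05; 65K05; 65K15; 90C25

## 1. Introduction

Operator splitting algorithms solve the monotone inclusion problem

$$\text{Find } x\in H \text{ such that } 0\in A_1x+\dots+A_nx \tag{1}$$

by treating one operator at a time. Here $H$ is a real Hilbert space and the $A_i$ are maximally monotone. We fix numbers $\beta_i\ge0$ and require $A_i$ to be $\beta_i$-cocoercive when $\beta_i>0$.

Resolvents are seldom computed exactly, so a new algorithm is usually followed by an analysis of its inexact version. This was done for the proximal point algorithm by Rockafellar [1] and for Douglas–Rachford splitting by Eckstein and Bertsekas [2]. Zong, Tang and Cho [3] did it for the three-operator splitting algorithm of Davis and Yin [4]. They proved weak convergence under summable errors, and left the rates of the residual and of the function values for future work.

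The proof in [3] reduces the algorithm to the inexact Krasnosel'skiĭ–Mann iteration of Combettes [5]. General principles that pass from exact to inexact orbits have a similar basis. Butnariu, Reich and Zaslavski [6] treat nonexpansive maps, and Álvarez and Peypouquet [7] treat uniformly Lipschitz evolution systems. The results of [7] without a Lipschitz condition assume that the perturbed sequence is already an almost-orbit. However, a convergent splitting algorithm need not be nonexpansive in any fixed norm (Example 2 below). It is therefore natural to ask whether error tolerance is an additional property of an algorithm or a consequence of its convergence.

We answer this question for the frugal splittings introduced by Ryu [8] and studied in [9,10]. They are described by Algorithm 1. Its coefficients are real matrices $P,S,U,V$, with $S$ strictly lower triangular, and numbers $\gamma_i\ge0$ with $\gamma_i+\beta_i>0$. We put $F_i=(I-J_{\gamma_iA_i})/\gamma_i$ if $\gamma_i>0$, and $F_i=A_i$ otherwise.

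> **Algorithm 1: An inexact frugal splitting algorithm**
>
> **Input:** $z^0\in H^d$. For $k=0,1,2,\dots$, compute
>
> 1: for $i=1,\dots,n$: $\;u_i^k=(Pz^k+Sa^k)_i,\quad a_i^k=F_i(u_i^k)+e_i^k,\quad x_i^k=u_i^k-\gamma_ia_i^k$;
>
> 2: $z^{k+1}=Uz^k+Va^k+e_0^k$.

The memory $d$ is arbitrary, so inertial and extrapolated schemes with constant parameters are included. Sufficient conditions for exact convergence, based on quadratic Lyapunov functions, are given in [10,11].

The purpose of this paper is to show that, for consistent algorithms of this form (Definition 1), exact convergence on all solvable problems implies convergence under summable errors, together with sharp residual rates. No Lyapunov function is assumed.

The proof constructs multipliers of Zames–Falb type [12] and uses them as integral quadratic constraints [13,14]. The necessity of such multipliers for robust stability is studied by Su et al. [15] and by Kharitenko and Scherer [16]. As in [16], we combine duality with the freedom to enlarge the space. The new difficulty is that a splitting algorithm is only marginally stable, so the frequency inequality degenerates at frequency zero, possibly to a high order. The use of Gram matrices and monotone interpolation follows [17].

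Section 2 collects consequences of exact convergence. Section 3 states and proves the main theorem, and Section 4 concludes.

## 2. Preliminaries

Complex Hilbert spaces are regarded as real ones, and matrices act on tuples of vectors in the usual way. The positive constants $c,C$ depend only on the coefficients and the $\beta_i$. We write $\Delta w_k=w_{k+1}-w_k$, $\bar m=\frac1n\sum_im_i$, $\mathbf 1=(1,\dots,1)$ and $\varepsilon_k=\sum_{i=0}^n\|e_i^k\|$. Standard facts on monotone operators are taken from [18].

For $w=(z,a)\in H^{d+n}$, put

$$Zw=z,\qquad Dw=(U-I)z+Va,\qquad x_i(w)=(Pz+Sa)_i-\gamma_ia_i,$$

$$q_i(w)=\langle x_i(w),a_i\rangle-\beta_i\|a_i\|^2,\qquad q=\sum_iq_i .$$

The associated symmetric bilinear forms are $q_i(\cdot,\cdot)$ and $q(\cdot,\cdot)$. Let $w(z)=(z,a)$ be the result of step 1 without errors. The exact iteration is $Tz=z+Dw(z)$.

**Definition 1.** Algorithm 1 is *consistent* if $w\mapsto(x(w),a)$ maps $\ker D\subset\mathbb R^{d+n}$ bijectively onto $\{(x,a):x_1=\dots=x_n,\ \sum_ia_i=0\}$.

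Thus the fixed points of $T$ correspond one-to-one to the tuples $(x,a_1,\dots,a_n)$ with $a_i\in A_ix$ and $\sum a_i=0$. Since $\dim\ker D=n$, the matrix $D$ is onto. With its Moore–Penrose inverse $D^+$, put

$$K=D^+Z,\qquad E(w)=-q(w,Kw).$$

Let $p\in\ker D$ correspond to $(x,a)=(\mathbf 1,0)$. For $\sum\alpha_i=0$, let $p_\alpha\in\ker D$ correspond to $(0,\alpha)$.

**Definition 2.** A finite or infinite sequence $(w_k)_{k\ge0}$ is a *path* if $Z\Delta w_k=Dw_k$. It is *admissible* if $q_i(w_k)\ge0$ and $q_i(w_k-w_l)\ge0$ for all $i,k,l$.

Orthogonal direct sums of paths are paths, and each $q_i$ is additive over such sums.

**Lemma 1.**

(1) *If all $q_i(w)\ge0$, then $\|w\|\le C\|Zw\|$. The maps $w(\cdot)$ and $T$ are $C$-Lipschitz, and $\|z^{k+1}-Tz^k\|+\|(z^k,a^k)-w(z^k)\|\le C\varepsilon_k$.*

(2) *If $Tz^*=z^*$, then $w(T^kz^0)-w(z^*)$ is an admissible path. Conversely, every admissible path comes from an exact orbit of a problem with $w(0)=0$.*

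**Proof.** (1) The inequality $q_i(w)\ge0$ gives $(\gamma_i+\beta_i)\|a_i\|\le\|(Pz+Sa)_i\|$. For the same reason, $F_i$ is $(\gamma_i+\beta_i)^{-1}$-Lipschitz. All claims follow by induction on $i$.

(2) The first claim is immediate. For the second, the pairs $(a_i,x_i-\beta_ia_i)$ along the path, together with $(0,0)$, form a monotone set. Extend it to a maximally monotone operator $M_i$ and take $A_i=(M_i+\beta_iI)^{-1}$. □

Lemmas 2–7 are stated under the following assumption.

**Assumption 1.** Algorithm 1 is consistent. For every solvable problem in $H=\ell^2$, every exact orbit is bounded, and it converges weakly or satisfies $z^{k+1}-z^k\to0$.

For $\zeta\in\mathbb C$, let $W_\zeta=\{w\in\mathbb C^{d+n}:(\zeta-1)Zw=Dw\}$. A *mode* at $\zeta$ is a finite direct sum $w$ of elements of $W_\zeta$. It generates the path $\zeta^kw$. Since $DK=Z$, for $\zeta$ near $1$ we have

$$W_\zeta=\mathcal R_\zeta(\ker D),\qquad \mathcal R_\zeta=(I-(\zeta-1)K)^{-1},$$

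where the kernel is complexified.

**Lemma 2.** (1) *Every admissible path satisfies $\|w_k\|\le C\|w_0\|$.*

(2) *If $|\zeta|=1$ and $\zeta\neq1$, no nonzero mode at $\zeta$ has all $q_i(w)\ge0$.*

**Proof.** Every path lies in a separable space, and admissible paths extend to infinite ones by Lemma 1. If (1) fails, there are admissible paths with $\|w_0^{(j)}\|\le2^{-j}$ and $\sup_k\|w_k^{(j)}\|\ge j$. Their direct sum is well defined by Lemma 1(1), and it gives an unbounded orbit.

In (2), $\zeta^kw$ would be admissible with $Zw\ne0$. This orbit does not converge weakly, and its steps do not tend to zero. □

**Lemma 3.** (1) *There are $\sigma>0$ and $p'$ such that $r_t=tp+p'$ satisfies $Z(r_{t+1}-r_t)=Dr_t$, $\;q_i(r_t-r_s)=0$ and $q_i(r_t)=-\sigma t+q_i(p')$.*

(2) *In every Hilbert space,*

$$E(w)\ge c\|w\|^2-C\|Dw\|^2-C\sum_i\max\{0,-q_i(w)\}. \tag{2}$$

**Proof.** (1) Solve $Dp'=Zp$. After adding some $p_\alpha$, all coordinates $a_i(p')$ have a common value $-\sigma$. The identities follow. If $\sigma\le0$, then $(r_{t+k})_k$ is admissible for large $t$ and unbounded, contradicting Lemma 2.

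(2) Gram matrices of trace one form a compact set. It therefore suffices to prove $E(w)>0$ when $w\ne0$, $Dw=0$ and all $q_i(w)\ge0$. In this case $q(w)=-\sum\beta_i\|a_i\|^2$, so all $q_i(w)=0$.

Suppose that $E(w)\le0$. The numbers $\alpha_i=-2q_i(w,Kw)-2E(w)/n$ sum to zero. For $t>0$, consider the path

$$v_k=(kw+Kw)\oplus(tr_k+t^{-1}p_\alpha)\oplus tr_{k-3N},\qquad0\le k\le N.$$

We have $q_i(v_k-v_l)=0$ and

$$q_i(v_k)\ge-2kE(w)/n+t^2\sigma(3N-2k)-C_{t,w},$$

with $C_{t,w}$ independent of $N$. So the path is admissible for large $N$. As $N\to\infty$, $\|v_0\|\le CtN+O(1)$ and $\|v_N\|\ge N\|w\|-O(1)$. For small $t$, this contradicts Lemma 2. □

From now on $\zeta=e^{\mathrm i\omega}$. For $\zeta\ne1$, Lemma 2(2) shows that $\zeta I-U$ is invertible. Hence $a\in\mathbb C^n$ is a coordinate on $W_\zeta$. Let $Q_i(\omega)$ be the Hermitian matrix of $q_i$ in this coordinate, so that $Q_i(-\omega)=\overline{Q_i(\omega)}$. Put $\Sigma=\{m\in\mathbb R_+^n:\bar m=1\}$ and

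$$\theta(\omega)=\max_{m\in\Sigma}\ \min_{w\in W_\zeta,\ \|w\|=1}\Big(-\sum_im_iq_i(w)\Big). \tag{3}$$

The minimax theorem, applied to Gram matrices, gives a unit mode at $\zeta$ with all $q_i(w)\ge-\theta(\omega)/n$. Thus $\theta(\omega)>0$ by Lemma 2(2).

We use two facts from real algebraic geometry [19]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has a convergent Puiseux expansion at $0^+$. In particular, a semialgebraic matrix function $F$ of $\tan(\omega/2)$ satisfies, for small $\omega>0$,

$$\|F^{(l)}(\omega')\|\le C_l\,\omega^{-l}\|F(\omega)\|\qquad(|\omega'-\omega|\le\omega/2). \tag{4}$$

**Lemma 4.**

(1) *There is a rational $\kappa\ge2$ such that $c|\omega|^\kappa\le\theta(\omega)\le C|\omega|^\kappa$ for $0<|\omega|\le\pi$.*

(2) *If $m\in\mathbb R^n_+$, $\tau\ge0$, $|\omega|\le t\le c$ and $\sum m_iq_i(w)\le\tau\|w\|^2$ on $W_\zeta$, then $|m_i-\bar m|\le C(t\bar m+\tau/t)$.*

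(3) *There are even $2\pi$-periodic functions $\lambda(\omega)\in\Sigma$ and $G(\omega)$, smooth off $2\pi\mathbb Z$, with $G(\omega)$ an orthogonal $n\times n$ matrix, and with the following properties. On $W_\zeta$, the form $\Theta=-\sum\lambda_i(\omega)q_i$ satisfies*

$$\Theta(w)\ge c|\omega|^\kappa\|w\|^2,\qquad \sum_i\beta_i|a_i|^2\le C\big(\Theta(w)+\omega^2\|w\|^2\big)\qquad(0<|\omega|\le\pi). \tag{5}$$

*Write $\Theta$ also for its matrix, and put $\tilde Q_i=\Theta^{-1/2}Q_i\Theta^{-1/2}$ and $Y_j=\sum_iG_{ij}\tilde Q_i$. On $(0,6]$, the function $\lambda''$ is integrable and, for $l\geq0$,*

$$\|(\lambda-\mathbf 1)^{(l)}\|\le C_l\omega^{1-l},\qquad\|G^{(l)}\|\le C_l\omega^{-l},\qquad\|Y_j^{(l)}\|\le C_l\omega^{-\kappa-l}. \tag{6}$$

*Finally, let $0<\omega\le4$, $m\in\mathbb R^n_+$, $\sum m_i\tilde Q_i(\omega)\preceq I$ and $\xi=G(\omega)^Tm$. Then*

$$\sum_j|\xi_j|\,\|Y_j'(\omega')\|\le C(1+\bar m)/\omega\qquad(|\omega'-\omega|\le\omega/2). \tag{7}$$

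**Proof.** For a real vector $v\in\ker D$, we have $q_i(\mathcal R_\zeta v)=q_i(v)+O(\omega^2)\|v\|^2$, because $\operatorname{Re}(\zeta-1)=O(\omega^2)$. Taking $v=p$ gives $\theta\le C\omega^2$. This proves (1), since $\theta$ is positive, continuous for $\omega\neq0$, and semialgebraic in $\tan(\omega/2)$. Taking $v=p+tp_\alpha$ with $\|\alpha\|=1$ gives $t\sum m_i\alpha_i\le C(t^2\bar m+\tau)$. This proves (2).

(3) Write $\Theta_m=-\sum m_iQ_i$. For small $\omega>0$, let $\lambda(\omega)$ be a semialgebraic selection of the maximizers of $\det\Theta_m$ over $\{m\in\Sigma:\Theta_m\succ0\}$. First-order optimality gives

$$\operatorname{tr}(\Theta^{-1}\Theta_m)\le n\bar m\qquad(m\in\mathbb R_+^n). \tag{8}$$

For a maximizer $m$ in (3), this yields $\Theta_m\preceq n\Theta$, which is the first inequality in (5). Part (2) gives $\lambda=\mathbf 1+O(\omega)$.

Choose $G$ semialgebraically so that it diagonalizes the matrix $(\operatorname{tr}\tilde Q_i\tilde Q_j)_{ij}$. The $Y_j$ are then orthogonal in the Frobenius inner product, and $\|Y_j\|\le C\omega^{-\kappa}$. The Puiseux expansions give (6) and the integrability of $\lambda''$.

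In (7), the matrix $\sum\xi_jY_j=\sum m_i\tilde Q_i$ is at most $I$ and has trace at least $-n\bar m$ by (8). Its norm is therefore at most $C(1+\bar m)$. By orthogonality the same bound holds for each $|\xi_j|\|Y_j(\omega)\|$, and (4) gives (7).

For the second inequality in (5), let $w=\mathcal R_\zeta v$ and $v,v'\in\ker D$. Then

$$\Theta(w,\mathcal R_\zeta v')=-q(v,v')+O(\omega)\|v\|\|v'\|.$$

Both $\Theta$ and $-q|_{\ker D}=\sum\beta_i|a_i|^2$ are positive semidefinite. Apply the Cauchy–Schwarz inequality for $\Theta$ and take the supremum over unit vectors $v'$. We get $\sqrt{-q(v)}\le C\sqrt{\Theta(w)}+C|\omega|\|w\|$. Since $w-v=O(\omega)\|w\|$, the claim follows.

Away from zero, extend $\lambda$ by a partition of unity, keeping $\Theta\succ0$, and extend $G$ smoothly. Take both constant near $\pi$, and then extend evenly. On this range all estimates follow from compactness. □

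## 3. An Inexact Frugal Splitting Algorithm

**Theorem 1.** *For a consistent Algorithm 1, the following are equivalent.*

(a) *For every solvable problem in $\ell^2$, every exact orbit converges weakly.*

(b) *For every solvable problem in $\ell^2$, every exact orbit is bounded and $z^{k+1}-z^k\to0$.*

(c) *For every solvable problem in every real Hilbert space, $\sum\varepsilon_k<\infty$ implies that $z^k$ converges weakly to a fixed point of $T$ and $z^{k+1}-z^k\to0$.*

*Suppose that they hold, and let $\kappa$ be as in Lemma 4. Let $Tz^*=z^*$ and $\sum\varepsilon_k<\infty$, and put*

$$R=\|z^0-z^*\|+\sum_{j\ge0}\varepsilon_j,\qquad \varrho_k=Rk^{-1/\kappa}+\sum_{k/2\le j<k}\varepsilon_j\quad(k\ge1).$$

*Then the following hold:*

(1) $\sup_k\|z^k-z^*\|\le CR$.

(2) *All $x_i^k$ converge weakly to one solution $x^\infty$ of (1), and $a_i^k\rightharpoonup a_i^\infty\in A_ix^\infty$ with $\sum a_i^\infty=0$. If $\beta_i>0$, then $a_i^k\to a_i^\infty$ strongly.*

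(3) *All $x_i^k$ converge strongly if some $A_j$ is uniformly monotone on bounded sets, or if some $A_j$ with $\beta_j>0$ is demiregular at $x^\infty$.*

(4) $\|Tz^k-z^k\|\le C\varrho_k$ *and* $\frac1k\sum_{j<k}\|Tz^j-z^j\|\le CRk^{-1/\kappa}$.

(5) *The exponent is optimal. For each $k\geq1$, some finite-dimensional problem has an exact orbit with $\min_{j\le k}\|Tz^j-z^j\|\ge ck^{-1/\kappa}\|z^0-z^*\|>0$.*

(6) *Let $A_i=\partial f_i$ with $f_i\in\Gamma_0(H)$, and write $w(z^*)=(z^*,a^*)$. Let $\tilde x_i^k=x_i(w(z^k))$, which is within $C\varepsilon_k$ of $x_i^k$. Then*

$$\|\tilde x_i^k-\tilde x_l^k\|\le C\varrho_k,\qquad\Big|\sum_if_i(\tilde x_i^k)-\min\sum_if_i\Big|\le C(R+\|a^*\|)\varrho_k .$$

*For the averages $\frac1k\sum_{j<k}\tilde x_i^j$, both bounds hold with $R/k$ in place of $\varrho_k$.*

Each of (a) and (b) implies Assumption 1. The proof needs three further lemmas. The first provides slowly decaying modes with strict inequalities.

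**Lemma 5.** *Let $\delta>0$ be small and $N=\lceil\delta^{-\kappa}\rceil$. There is $\nu\in(0,C/N]$ such that, for each $\omega\in(0,\delta]$, some mode $v$ at $(1-\nu)\zeta$ has $\|v\|\le2$ and all $q_i(v)\ge1/N$. Consequently, there is a path $(s_k)_{0\le k\le N}$ with*

$$\|s_0\|^2\le CN,\qquad q_i(s_k)\ge0,\qquad q_i(s_k-s_l)\ge\min\{1,\delta^2(k-l)^2\}. \tag{9}$$

**Proof.** Take a unit mode $w$ at $\zeta$ with $q_i(w)\ge-C/N$. Since $\|Dw\|\le\delta$, inequality (2) gives $E(w)\ge c$. Let $\nu=C'/N$ and $\zeta'=(1-\nu)\zeta$. For fixed $C'$ and small $\delta$, we have $\nu\le\delta$. The mode $w'=\mathcal R_{\zeta'}\mathcal R_\zeta^{-1}w$ equals $w-\nu Kw+O(\nu\delta)$, so

$$q_i(w')=q_i(w)-2\nu q_i(w,Kw)+O(\nu\delta).$$

The numbers $\alpha_i=2\nu q_i(w,Kw)+2\nu E(w)/n$ sum to zero. With $t^2=\nu\delta^{-1/2}$, the mode $w''=\mathcal R_{\zeta'}(tp+t^{-1}p_\alpha)$ has $\|w''\|^2=O(t^2)$ and $q_i(w'')=\alpha_i+O(\nu\delta^{1/2})$. For $C'$ large and then $\delta$ small, $v=w'\oplus w''$ has the required properties.

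For $k,l\le N$, we have $|\zeta'^k-\zeta'^l|^2\ge c|1-\zeta^{k-l}|^2$. The mean of $|1-\zeta^\tau|^2$ over $\omega\in(0,\delta]$ is at least $c\min\{1,\delta^2\tau^2\}$. To obtain (9), take the direct sum of the paths $\zeta'^kv$ over $J$ equally spaced frequencies, with $J$ large, and multiply it by $(CN/J)^{1/2}$. □

The next lemma is the main step.

**Lemma 6.** *There are summable weights $\Lambda_{i\tau}\ge0$, and weights $\Lambda'_{i\tau}\ge0$ with $\Lambda'_{i1}>0$ and $\sum_\tau\tau^2\Lambda'_{i\tau}=1$, such that each of*

$$m_i(\omega)=1+\sum_{\tau\ge1}\Lambda_{i\tau}|1-\zeta^\tau|^2,\qquad m_i(\omega)=\sum_{\tau\ge1}\Lambda'_{i\tau}|1+\zeta+\dots+\zeta^{\tau-1}|^2 \tag{10}$$

*satisfies*

$$\sum_im_i(\omega)Q_i(\omega)\preceq-c\,\Theta(\omega)\qquad(\zeta\ne1). \tag{11}$$

**Proof.** We obtain approximate multipliers by duality. We then correct the inequality (11) and restore the signs of the weights.

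*Step 1: approximate multipliers.* Let $\delta$ and $N$ be as in Lemma 5. Consider finite direct sums $(v_k)$ of paths generated by modes on the unit circle, with $\|v_0\|^2\le N$. The vectors $\big(q_i(v_0),\,q_i(v_\tau-v_0)\big)_{i\le n,\,1\le\tau\le N}$ form a convex set containing zero.

We claim that, for a sufficiently large constant $C_0$, none of them satisfies

$$q_i(v_0)>C_0,\qquad q_i(v_\tau-v_0)>-\min\{1,\delta^2\tau^2\}\qquad\text{for all }i,\tau.$$

Otherwise $v_k\oplus s_k\oplus tr_k$ is admissible on $[0,N]$ for $t^2=cC_0/N$. Its squared norm is at most $C(N+C_0/N)$ at time $0$ and at least $cC_0N$ at time $N$. This contradicts Lemma 2.

Separate the convex set from this translated open orthant. We obtain weights $\Lambda_{i\tau}\ge0$, $0\le\tau\le N$, not all zero. Testing with $v=0$ gives

$$\sum_{i,\,\tau\ge1}\Lambda_{i\tau}\min\{1,\delta^2\tau^2\}\le C_0\sum_i\Lambda_{i0},$$

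so we may normalize $\sum_i\Lambda_{i0}=n$. Put $m_i=\Lambda_{i0}+\sum_{\tau\ge1}\Lambda_{i\tau}|1-\zeta^\tau|^2$. Testing with one mode gives $\sum m_iq_i(w)\le C\delta^\kappa\|w\|^2$ on $W_\zeta$.

Now set $\delta=\eta/M$, where $\eta$ is small and fixed and $M\to\infty$. In Steps 1–4, $\lesssim$ allows constants depending on $\eta$ but not on $M$, while $C$ depends on neither. Put

$$\epsilon=\frac1{\kappa+2}\le\frac14,\qquad h=M^{-3+\epsilon}.$$

Let $g[\tau]$ denote Fourier coefficients and $\|g\|_A=\sum|g[\tau]|$. Since $\sum\Lambda_{i\tau}\min\{1,\tau^2/M^2\}\lesssim1$, we have

$$1\le\bar m\lesssim1+M^2\omega^2,\qquad\|m\|_A\lesssim M^2,\qquad\|m(\cdot-t)-m\|_A\lesssim1\quad(|t|\le h). \tag{12}$$

Lemma 4 gives

$$\sum m_i\tilde Q_i\preceq C\eta^\kappa(M|1-\zeta|)^{-\kappa}I,\qquad |m_i-\bar m|\lesssim M^{-1}\ \text{ for }|\omega|\le3/M. \tag{13}$$

*Step 2: smoothing.* Let $\mu$ be a smooth even probability density on $[-h,h]$, with nonnegative Fourier transform and $\|\mu'\|_1\le C/h$. Put

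$$m^\flat=\mu*m,\qquad \xi=G^Tm,\qquad m^\sharp=G\,(\mu*\xi).$$

Then $m_i^\flat[\tau]\le0$ for $\tau\ne0$, and $\bar m^\flat\ge1$. For $1/M\le\omega\le\pi$, (13) gives

$$\sum m_i^\sharp\tilde Q_i\preceq\rho I+X,\qquad \rho=C\eta^\kappa(M|1-\zeta|)^{-\kappa},$$

where

$$X=\int\mu(t)\sum_j\xi_j(\omega-t)\big(Y_j(\omega)-Y_j(\omega-t)\big)\,dt .$$

For small $\eta$, (7) and (12) give $\|X\|\lesssim hM^2\omega$. Also, $\|\xi(\omega-t)-\xi(\omega)\|\lesssim1$ by (6) and (12). Since $\mu$ is even, (6) yields

$$\|X\|\lesssim h\omega^{-\kappa-1}+M^2\omega^2h^2\omega^{-\kappa-2}\lesssim h\omega^{-\kappa-1}.$$

The two bounds together give

$$\|X\|\lesssim hM^{2-2\epsilon}=M^{-1-\epsilon}. \tag{14}$$

*Step 3: the corrections are small.* Let $\varphi(\omega)=\varphi_0(M\omega)$, where $0\le\varphi_0\le1$ is smooth and even, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define $g=g_1+g_2+g_3+g_4$ by

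$$g_1=(1-\varphi)\rho\lambda,\qquad g_2=M^{-1-\epsilon/2}(1-\varphi)\lambda,$$

$$g_3=(1-\varphi)(m^\sharp-m^\flat),\qquad g_4=\varphi(\bar m^\flat\lambda-m^\flat).$$

Let $b(\tau)=M^{-1}(1+|\tau|/M)^{-2}$. Let $\|g\|_M$ be the infimum of $\sum c_j$ over $c_j\ge0$ such that $\|g[\tau]\|\le\sum_jc_jb(\tau-j)$ for all $\tau$. Then

$$\|fg\|_M\le\|f\|_A\|g\|_M,\qquad\|g\|_M\le M\|g\|_A .$$

If $g$ is supported in $[-2/M,2/M]$, then $\|g\|_M\le C\|g\|_A$, because $g=g\,\varphi_0(M\omega/2)$. We also use the Carlson–Beurling inequality

$$\|f\|_A\le C\|f\|_2+C(\|f\|_2\|f'\|_2)^{1/2}.$$

In particular, $\|\lambda\|_A+\|\varphi\|_A\le C$.

Since $\kappa\ge2$, the function $(1-\varphi)\rho$ has $L^1$ norm at most $C\eta^\kappa/M$, and its second derivative has $L^1$ norm at most $C\eta^\kappa M$. Its coefficients are thus at most $C\eta^\kappa b$. Hence $\|g_1\|_M\le C\eta^\kappa$. Clearly $\|g_2\|_M\le CM^{-\epsilon/2}$.

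For $g_3$, put $\Phi_t=(1-\varphi)\big(G\,G(\cdot-t)^T-I\big)$ and $\Phi=\int\mu(t)\Phi_t\,dt$. Then

$$g_3=\Phi m+\int\mu(t)\Phi_t\,\big(m(\cdot-t)-m\big)\,dt .$$

The functions $\Phi_t$ and $\Phi$ vanish on $[-1/M,1/M]$. By (6), for $l=0,1$ their $l$th derivatives are $O(h|\omega|^{-1-l})$ and $O(h^2|\omega|^{-2-l})$, respectively. Thus $\|\Phi_t\|_A\lesssim hM$ and $\|\Phi\|_A\lesssim h^2M^2$. By (12),

$$\|g_3\|_M\lesssim h^2M^5+hM^2\lesssim M^{-1/2}.$$

Finally, (6), (12) and (13) give $\|g_4\|_\infty\lesssim1/M$ and $\|g_4'\|_\infty\lesssim1/(hM)$. Its support has length at most $4/M$, so $\|g_4\|_M\lesssim(hM^3)^{-1/2}=M^{-\epsilon/2}$. Altogether,

$$\|g\|_M\le C\eta^\kappa+o(1)\qquad(M\to\infty).$$

*Step 4: restoring the signs.* Choose an even sequence $c_j\ge0$ with $|g_i[\tau]|\le\sum c_jb(\tau-j)$ and $\sum c_j\le C\eta^\kappa+o(1)$. It can be taken finitely supported. Indeed, $g$ is smooth off zero and equals $\bar m^\flat\lambda-m^\flat$ near zero. Two integrations by parts give $\limsup_{\tau\to\infty}\tau^2\|g[\tau]\|\lesssim1$. Adding $O(1/M)$ to $c_0$ therefore covers all large $|\tau|$, and doubling finitely many $c_j$ covers the rest.

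Let $\psi(x)$ be the average of $\max\{0,1-|x|/s\}$ against a smooth probability density in $s\in[1/2,1]$. It is supported in $[-1,1]$, smooth off zero and affine in $|x|$ near zero. Its Fourier transform is an average of $2(1-\cos st)/(st^2)$, and so is comparable to $(1+|t|)^{-2}$. Hence $\psi(M\omega)$ has coefficients comparable to $b$.

The function $\psi(M\omega)(\lambda_i-1)$ has $L^1$ norm $O(M^{-2})$, and its derivative has total variation $O(1)$. Its coefficients are therefore $O(b/M)$. It follows that, for a suitable $C$ and large $M$,

$$\Pi=C\psi(M\omega)\sum_jc_j\zeta^j\qquad\text{satisfies}\qquad(\Pi\lambda_i)[\tau]\ge|g_i[\tau]| .$$

Fix $\eta$ small and then $M$ large, so that $|\Pi|\le1/2$. Define

$$m^\circ=m^\flat+g-\Pi\lambda=(1-\varphi)\big(m^\sharp+(\rho+M^{-1-\epsilon/2})\lambda\big)+(\varphi\bar m^\flat-\Pi)\lambda .$$

The first expression shows that $m_i^\circ[\tau]\le0$ for $\tau\ne0$. In the second, $\varphi\bar m^\flat-\Pi\ge\varphi/2$. Since $\sum\lambda_i\tilde Q_i=-I$, estimate (14) gives (11) for $m^\circ$ when $M$ is large.

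The function $m^\circ$ is even and has summable coefficients. Also, $m^\circ(0)$ is a positive multiple of $\mathbf 1$. Dividing by this multiple gives the first multiplier in (10). We now call it $m$. It is smooth off zero, and $\|(m-\mathbf 1)^{(l)}\|\le C_l|\omega|^{1-l}$.

*Step 5: the second multiplier.* Let $\pi_L(\tau)$ be the probability distribution on $\mathbb Z$ proportional to $(1+\tau^2/L^2)^{-2}$, and put $P_L=\sum\pi_L(\tau)\zeta^\tau$. By Poisson summation, $P_L$ is the periodization of $(1+L|\omega|)e^{-L|\omega|}$, normalized by $P_L(0)=1$. Hence

$$|(1-P_L)^{(l)}|\le C_lL^2|\omega|^{2-l},\qquad\|P_L(m-\mathbf 1)\|_1\le CL^{-2}.$$

The function $f=(1-P_L)(m_i-1)$ satisfies $|f^{(l)}|\le C_lL^2|\omega|^{3-l}$. Splitting smoothly at $|\omega|=1/|\tau|$ and integrating the outer part by parts five times gives $|f[\tau]|\le CL^2\tau^{-4}$. Since $m_i[\tau]\le0$, we also have $f[\tau]\le CL^{-2}$ for $\tau\ne0$.

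On the other hand, $\pi_L(\tau)\ge c\min\{L^{-1},L^3\tau^{-4}\}$. For a large fixed $L$, the function $(1-P_L)m_i=1-P_L+f$ therefore has negative coefficients of order $\tau^{-4}$ at all $\tau\ne0$. It vanishes at zero.

Divide it by $|1-\zeta|^2$. The factor $(1-P_L)/|1-\zeta|^2$ is continuous, positive and independent of $i$, so (11) is preserved. Normalizing at zero gives the second multiplier. □

For either multiplier and a finitely supported sequence $(v_k)_{k\in\mathbb Z}$, put $\hat v=\sum v_k\zeta^{-k}$ and

$$\mathcal F(v)=\frac1{2\pi}\int\sum_im_i(\omega)q_i(\hat v)\,d\omega=\sum_{i,k,l}m_i[k-l]\,q_i(v_k,v_l).$$

In the two cases of (10), this equals, respectively,

$$\sum_{i,k}\Big(q_i(v_k)+\sum_\tau\Lambda_{i\tau}q_i(v_{k+\tau}-v_k)\Big),\qquad\sum_{i,k,\tau}\Lambda'_{i\tau}\,q_i(v_k+\dots+v_{k+\tau-1}). \tag{15}$$

Below, $\epsilon_L$ denotes quantities that depend only on the algorithm and $L$ and tend to zero as $L\to\infty$.

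**Lemma 7.** *Let $(w_k)_{k\in\mathbb Z}$ have defects $y_k=Z\Delta w_k-Dw_k$, and let $\sup\|w_k\|+\sum\|y_k\|\le B<\infty$. Suppose that all $q_i(w_k)\ge0$ and that $\mathcal F(w1_I)\ge c\sum_{k\in I}q(w_k)$ for every finite interval $I$. Put $r=\lceil\kappa/2\rceil$.*

(1) *For $I=[s,t]$ and $v=w1_I$,*

$$\sum_{k\in I}q(w_k)+\sum_k\|\Delta^rv_k\|^2\le CB\Big(\|w_s\|+\|w_{t+1}\|+\sum_k\|y_k\|\Big).$$

(2) *If $I$ has $L$ elements, then $\frac1L\sum_I\|\Delta w_k\|\le CBL^{-1/\kappa}$. If $\beta_i>0$, then $\|\sum_Ia_i(w_k)\|\le CB\sqrt L$.*

(3) *Let $\chi$ equal one on $[s,t]$, vanish outside $[s-L,t+L]$, and be linear in between. Then*

$$\mathcal F(\chi w)\le\sum_k(\chi_{k+1}^2-\chi_k^2)E(w_k)+CB\sum_{k\ge s-L}\|y_k\|+\epsilon_LB^2 .$$

**Proof.** The matrix $(\zeta-1)Z-D$ is onto for every $\omega$. Its Moore–Penrose inverse $\Psi(\omega)$ is therefore smooth, and $\Psi(0)=-D^+$.

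Let $v$ be finitely supported, with defects $y^v$. Then $v^\circ=\hat v-\Psi\widehat{y^v}$ takes values in $W_\zeta\otimes H$. Inequality (11) applies to it coordinatewise in an orthonormal basis of $H$. Expanding the quadratic form gives

$$\mathcal F(v)+c\int\Theta(v^\circ)\,d\omega\le2\sum_k\langle(\Gamma*v)_k,y_k^v\rangle+C\sum_k\|y_k^v\|^2 . \tag{16}$$

Here $\hat\Gamma=\Psi^*\sum m_iJ_i$, where $J_i$ is the symmetric matrix of $q_i$ on $\mathbb R^{d+n}$. The kernel $\Gamma$ is summable. Since $m(0)=\mathbf 1$, we have $\langle\hat\Gamma(0)w,Zw\rangle=E(w)$.

(1) For $v=w1_I$, we have $\sum\|y_k^v\|\le\|w_s\|+\|w_{t+1}\|+\sum\|y_k\|$. By (5) and (16), the asserted bound holds for

$$\sum_Iq(w_k)+\int\Theta(v^\circ)\,d\omega+\int|\omega|^\kappa\|\hat v\|^2\,d\omega .$$

The last integral controls $\sum\|\Delta^rv_k\|^2$.

(2) Since $\int\|\hat v\|^2\le CLB^2$, Hölder's inequality gives $\sum\|\Delta v_k\|^2\le CB^2L^{1-2/\kappa}$. This proves the first claim.

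For the second, integrate $a_i(\hat v)$ against the Dirichlet kernel of $I$. That kernel has $L^2$ norm $O(\sqrt L)$ and is bounded by $C/|\omega|$. By (5),

$$\|a_i(\hat v)\|\le C\big(\Theta(v^\circ)^{1/2}+\|\widehat{y^v}\|+|\omega|\|\hat v\|\big).$$

Each of the three terms contributes at most $CB\sqrt L$.

(3) The defects of $\chi w$ are $\chi_ky_k+(\Delta\chi_k)Zw_{k+1}$. By (2), the mean of $\|\chi_{k-j}w_{k-j}-\chi_kw_k\|$ over either slope of $\chi$ is at most $CB\min\{1,|j|L^{-1/\kappa}\}$. Since $\Gamma$ is summable,

$$2\sum_k\Delta\chi_k\,\langle(\Gamma*\chi w)_k,Zw_{k+1}\rangle\le\sum_k(\chi_{k+1}^2-\chi_k^2)E(w_k)+\epsilon_LB^2 .$$

The remaining terms in (16) are at most $CB\sum_{k\ge s-L}\|y_k\|+CB^2/L$. □

We will also use an elementary inequality for bounded sequences:

$$\|\Delta v_k\|\le\frac2L\sup_l\|v_l\|+L\sup_{l\ge k}\|\Delta^2v_l\|\qquad(L\ge1). \tag{17}$$

By descending induction, it shows that if $\sup_{l\ge k}\|\Delta^rv_l\|$ is small relative to $\sup\|v_l\|$, then so is $\sup_{l\ge k}\|\Delta v_l\|$.

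**Proof of Theorem 1.** Clearly (c) implies (a) and (b). We prove (1)–(6) under Assumption 1, and (c) follows along the way.

Put $w_k=w(z^k)-w(z^*)$ for $k\ge0$, and $w_k=0$ for $k<0$. Then $q_i(w_k-w_l)\ge0$ for all $k,l\in\mathbb Z$, regardless of the errors. The nonzero defects are $y_{-1}=z^0-z^*$ and $y_k=z^{k+1}-Tz^k$ for $k\geq0$. Thus $\sum\|y_k\|\le CR$. Also, $Dw_k=Tz^k-z^k$ for $k\geq 0$.

(1) It suffices to treat errors that vanish after some time, since the bound will not depend on that time. Then $B=\sup\|w_k\|+\sum\|y_k\|$ is finite by Lemma 2. By (15), Lemma 7 applies with the first multiplier. In particular, $\sum q(w_k)\le CB^2$.

Consider the identity

$$q_i(\chi_kw_k-\chi_lw_l)=\chi_k\chi_lq_i(w_k-w_l)+(\chi_k-\chi_l)\big(\chi_kq_i(w_k)-\chi_lq_i(w_l)\big).$$

It gives $\mathcal F(\chi w)\ge-CB^2\sum\Lambda_{i\tau}\min\{1,\tau/L\}=-\epsilon_LB^2$. Hence

$$0\le\sum_k(\chi_{k+1}^2-\chi_k^2)E(w_k)+CB\sum_{k\ge s-L}\|y_k\|+\epsilon_LB^2 . \tag{18}$$

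Take $s=0$, so that the left slope contributes nothing. The weights $\chi_k^2-\chi_{k+1}^2$ on $[t,t+L)$ sum to one and are at most $2/L$. By Lemma 7(2), the weighted mean of $\|Dw_k\|^2$ is at most $\epsilon_LB^2$. By (2) and (18), every interval $[t,t+L)$ with $t\geq0$ therefore contains an index $k$ such that

$$\|w_k\|^2\le CBR+\epsilon_LB^2 .$$

The index $k=0$ also satisfies this bound.

Given $l\geq0$, choose such a $k$ with $0\le l-k\le L$. Lemma 1 gives $\|z^l-T^{l-k}z^k\|\le C_LR$, and Lemma 2 gives $\|T^{l-k}z^k-z^*\|\le C\|w_k\|$. Thus

$$B\le C(BR+\epsilon_LB^2)^{1/2}+C_LR .$$

Fixing $L$ large yields $B\le CR$.

(2) Now Lemma 7 and (18) hold for all summable errors. By Lemma 7(1), $\Delta^rw_k\to0$. By (17), $\Delta w_k\to0$, and hence $Dw_k\to0$.

In (18), let $t\to\infty$ and then $s\to\infty$ along suitable subsequences, and finally let $L\to\infty$. We obtain $\limsup E(w_k)\le\liminf E(w_k)$. So $E(w(z^k)-w(z^*))$ converges for every fixed point $z^*$.

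The form $\sum\langle x_i(w),a_i\rangle$ vanishes on $\ker D$. Therefore

$$\Big|\sum_i\langle x_i(w),a_i\rangle\Big|\le C\|w\|\|Dw\| . \tag{19}$$

We finish with the standard cluster point and Opial arguments, as in the Douglas–Rachford case [18,20]. Let $w'=(z',a')$ be a weak cluster point of $w(z^k)$. Then $Dw'=0$. By (19), we may pass to the limit in the sum of the monotonicity inequalities. This gives

$$\sum_i\langle x_i(w')-\xi_i,\,a_i'-\alpha_i\rangle\ge0\qquad\text{for all }(\xi_i,\alpha_i)\in\operatorname{gra}A_i .$$

The product of the $A_i$ is maximally monotone, so $a_i'\in A_ix_i(w')$. Thus $w'=w(z')$ and $Tz'=z'$.

Let $w''$ be another cluster point. The expression $E(w(z^k)-w')-E(w(z^k)-w'')$ is affine in $w(z^k)$ and converges. Evaluating its limit along the two subsequences gives $E(w'-w'')=0$. Since $D(w'-w'')=0$ and all $q_i(w'-w'')\ge0$, inequality (2) yields $w'=w''$. Hence $w(z^k)$ converges weakly. With Lemma 1(1), this proves (c) and the weak limits in (2).

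Take $z^*$ to be the limit. By (19), each nonnegative term $\langle x_i(w_k),a_i(w_k)\rangle$ tends to zero. If $\beta_i>0$, cocoercivity gives $a_i^k\to a_i^\infty$.

(3) Under either hypothesis, the last two statements imply $x_j(w(z^k))\to x^\infty$. The forms $x_i-x_j$ vanish on $\ker D$, so $\|x_i(w_k)-x_j(w_k)\|\le C\|Dw_k\|\to0$.

(4) The averaged bound follows from Lemma 7(2). For the last iterate, we first prove that

$$\sup_{k\ge j}\|\Delta w_k\|\le C\Big(\|\Delta w_j\|+\sum_{k\ge j}\|y_k\|\Big)\qquad(j\ge0). \tag{20}$$

Let $u_k=\Delta w_k$ for $k\ge j$, and $u_k=0$ otherwise. We know that $u_k\to0$. Sums of consecutive $u_k$ are differences $w_k-w_l$. By (15), Lemma 7 therefore applies to $u$ with the second multiplier.

Let $\rho$ be the sum of the norms of the defects of $u$. Then $\rho\le\|u_j\|+2\sum_{k\ge j}\|y_k\|$. If $u\neq0$, normalize so that $\max\|u_k\|=\|u_t\|=1$. We must show that $\rho\ge c$. Suppose that $\rho$ is small, and let $o(1)$ denote quantities that tend to zero with $\rho$, uniformly for fixed $L$.

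Apply Lemma 7(1) on intervals that start before $j$ and whose right endpoints tend to infinity. This gives $q_i(u_k)\le C\rho$ and $\|\Delta^ru_k\|^2\le C\rho$ for all $k$. By (17), $\sup\|\Delta u_k\|=o(1)$. Hence $Du_t=o(1)$, and (2) gives $E(u_t)\ge c-o(1)$.

Choose $\chi$ as in Lemma 7(3), with this $t$ and with $s<j$. In the difference $\mathcal F(\chi u)-\mathcal F(u1_{[s,t]})$, every nonzero term $m_i[k-l]q_i(u_k,u_l)$ has an index in $(t,t+L)$. For fixed $k-t$ and $l-t$, we have $q_i(u_k,u_l)=q_i(u_t)+o(1)=o(1)$. The coefficients of $m_i$ are summable, so the whole difference is $o(1)$. Thus $\mathcal F(\chi u)\ge-o(1)$.

Lemma 7(3) now gives $0\le-c+\epsilon_L+o(1)$. This is impossible when $L$ is large and $\rho$ is small, which proves (20).

Fix $k$ and set the errors to zero from time $k$ on. This does not change $z^k$. By Lemma 7(2), some $j\in[k/2,k]$ has $\|\Delta w_j\|\le CRk^{-1/\kappa}$. Since now $Tz^k-z^k=Z\Delta w_k$, estimate (20) completes the proof of (4).

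(5) In Lemma 5, take $\omega=\delta=ck^{-1/\kappa}$ and $\zeta'=(1-\nu)e^{\mathrm i\delta}$. The path $\zeta'^jv$ is admissible and finite-dimensional. For $j\le k\le N$, its residual is $|\zeta'|^j|\zeta'-1|\|Zv\|\ge c\delta\|Zv\|$. Apply Lemma 1(2).

(6) Let $x^*$ be the solution corresponding to $z^*$, and put

$$d_i(x)=f_i(x)-f_i(x^*)-\langle a_i^*,x-x^*\rangle\ge0 .$$

Since $\sum a_i^*=0$, the objective error at $(x_1,\dots,x_n)$ differs from $\sum d_i(x_i)$ by at most $C\|a^*\|\max\|x_i-x_l\|$. We have $\|\tilde x_i^k-\tilde x_l^k\|\le C\|Dw_k\|$. By convexity and (19), $\sum d_i(\tilde x_i^k)\le CR\|Dw_k\|$. The nonergodic bounds now follow from (4).

For the mean $\bar w$ of $w_0,\dots,w_{k-1}$, telescoping gives $\|D\bar w\|\le CR/k$. It remains to bound $d_i$ at the averaged point.

Put $p_i^j=\tilde x_i^j-\beta_ia_i(w_j)$. If $\beta_i=0$, convexity gives $d_i(p_i^j)\le q_i(w_j)$. If $\beta_i>0$, then $\nabla d_i$ is $1/\beta_i$-Lipschitz, and the same inequality follows from

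$$d_i(p_i^j)+\tfrac{\beta_i}2\|a_i(w_j)\|^2\le d_i(\tilde x_i^j)\le\langle x_i(w_j),a_i(w_j)\rangle-\tfrac{\beta_i}2\|a_i(w_j)\|^2 .$$

By Jensen's inequality and Lemma 7(1), $d_i$ is at most $CR^2/k$ at the mean of the $p_i^j$. This settles the case $\beta_i=0$. If $\beta_i>0$, the means of $p_i^j$ and $\tilde x_i^j$ differ by at most $CR/\sqrt k$, by Lemma 7(2). The inequality $d_i(x)\le2d_i(x')+\|x-x'\|^2/\beta_i$ finishes the proof. □

**Corollary 1.** *Consider the inexact three-operator splitting algorithm of [3], with a $\beta$-cocoercive operator, step size $\gamma\in(0,2\beta)$ and constant relaxation parameter $\rho\in(0,2-\gamma/(2\beta))$. Then Theorem 1 holds with $\kappa=2$.*

**Proof.** The algorithm is Algorithm 1 with $\gamma_1=\gamma_3=\gamma$, $\gamma_2=0$ and

$$u_1=z,\qquad u_2=z-\gamma a_1,\qquad u_3=z-2\gamma a_1-\gamma a_2,\qquad z^+=z-\rho\gamma(a_1+a_2+a_3).$$

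It is consistent, and $T$ is averaged with a constant independent of the problem [4]. Hence (b) holds, and the exact residual is $O(k^{-1/2})\|z^0-z^*\|$. Part (5) forces $\kappa=2$. □

The orders of convergence in this special case agree with the exact theory [4]. The next two examples show other behavior covered by Theorem 1.

**Example 1.** Consider the inertial proximal point algorithm $x^{k+1}=J_A(\frac43x^k-\frac13x^{k-1})$. It is consistent. By Dahlquist's G-stability identity [21], the quantity

$$\|x^k-x^*\|^2+\|2x^k-x^{k-1}-x^*\|^2$$

decreases at each step by at least $\|x^{k+1}-2x^k+x^{k-1}\|^2$. With (17), this gives (b). On $W_\zeta$ we have $-q=\frac23(1-\cos\omega)^2|x|^2$, so $\kappa=4$. The worst-case residual therefore has exact order $k^{-1/4}$.

**Example 2.** Let $R_i=2J_{A_i}-I$, and consider

$$z_1^+=\tfrac23z_1+\tfrac13R_2(2R_1z_1-z_2),\qquad z_2^+=R_1z_1 .$$

This algorithm is consistent. For an exact orbit, put $s_k=z_1^k-z_1^*$ and

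$$V_k=3\|s_k\|^2-\|z_2^k-z_2^*\|^2+2\|s_k-s_{k-1}\|^2 .$$

Expanding the squares and using the nonexpansiveness of $R_1$ and $R_2$ gives, for $k\geq1$,

$$V_k\ge\|s_k\|^2,\qquad V_{k+1}\le V_k-4\|s_{k+1}-s_k\|^2 .$$

So (b) holds. However, the choices $A_1=A_2=0$ and $A_1=A_2=N_{\{0\}}$ give the iteration matrices

$$\begin{pmatrix}4/3&-1/3\\1&0\end{pmatrix},\qquad\begin{pmatrix}4/3&1/3\\-1&0\end{pmatrix}.$$

Their product has trace $22/9>2$, and hence spectral radius greater than one. No norm makes $T$ nonexpansive for all problems.

**Remark 1.** Summability cannot be replaced by a weaker bound on $\varepsilon_k$. Let all $A_i=0$ and $z^0=0$, and let the only errors be $e_0^k=\varepsilon_kZp/\|Zp\|$. Then $\|z^k\|=\sum_{j<k}\varepsilon_j$.

## 4. Conclusions

For consistent frugal splitting algorithms with constant coefficients, convergence on all solvable monotone inclusions already implies tolerance of summable errors, weak convergence of all evaluation points, and an $O(1/k)$ ergodic rate. The worst-case residual rate is determined by the finite-dimensional quantity (3), and it is never better than $k^{-1/2}$.

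The theorem does not cover variable parameters, which [3] allows for the relaxation. It also does not cover repeated evaluations of one operator, forward steps on operators that are not cocoercive, or algorithms that converge only for subdifferentials. We leave open whether the same principle holds in the last three cases.
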